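# Geometric Countermodels for Concept Interpolation Can Require Exponentially Many Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Ibáñez-García, Gutiérrez-Basulto and Schockaert extended the description logic $\mathcal{EL}$ with conceptual betweenness and gave two semantics for it. Under their feature-enriched semantics, polynomially many features suffice. Under their geometric semantics, which also supports non-interference assertions, natural concepts are convex regions of $\mathbb{R}^m$. We determine how large $m$ must be, in the worst case, to refute a subsumption that is not entailed. We construct role-free TBoxes of size $O(k)$ that do not entail a certain inclusion between two concept names, although the inclusion holds in all their models of dimension below $2^k$. The regions are not assumed to be open, closed or bounded. The growth is governed by the largest number $w$ of concepts declared not to interfere with one pair of concept names. For inputs of size $n$, dimension $n^2 2^{w+1}$ always suffices, and some TBoxes of size $O(w^3)$ need dimension $\binom{w}{\lfloor w/2\rfloor}$. A variant of the construction gives the latter lower bound when regions are required to be polytopes.

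## 1 Introduction

In the theory of conceptual spaces, natural concepts are convex regions of a vector space (Gärdenfors 2000). Ibáñez-García, Gutiérrez-Basulto and Schockaert (2020) turned this view into a model-theoretic semantics for *interpolation*, the inference pattern by which a concept inherits the natural properties shared by two concepts that it lies between. Consider, for instance, the following axioms:

$$\textit{Mule}\sqsubseteq \textit{Horse}\bowtie\textit{Donkey},\qquad \textit{Young}\sqcap\textit{Horse}\sqsubseteq\textit{Playful},\qquad \textit{Young}\sqcap\textit{Donkey}\sqsubseteq\textit{Playful}.$$

The operator $\bowtie$ denotes the convex hull of two regions. To conclude that young mules are playful, we must also know that a young mule lies between a *young* horse and a *young* donkey. The logic $\mathcal{EL}^{\bowtie}_{reg}$ provides *non-interference assertions* to express this.

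Entailment in this logic refers to models of all finite dimensions, whereas an embedding has one fixed dimension. If that dimension is too small, the geometry draws conclusions that the ontology does not support. On a line, for example, a point between three regions is already between two of them. We therefore ask how many dimensions are needed to avoid an unwarranted subsumption.

There are good reasons to expect a polynomial answer. Ibáñez-García et al. (2020) obtain their coNP upper bound for the feature-enriched semantics from a polynomial bound on the number of features. Normalized $\mathcal{ELH}$ ontologies have strongly faithful convex models of polynomial dimension (Lacerda, Ozaki and Guimarães 2024). Every intersection-closed pattern of $n$ sets can be realized by closed convex sets in dimension $n-1$, even if the pattern has exponentially many cells (Jeffs 2022).

Our main contribution is to show that the answer for $\mathcal{EL}^{\bowtie}_{reg}$ is exponential. For example, we give a role-free TBox with fewer than 2,500 short axioms that does not entail $O\sqsubseteq C$, but whose models satisfy $O\sqsubseteq C$ in every dimension up to one million. We also prove a matching upper bound, which shows how far the polynomial bound on features carries over. The dimension is polynomially bounded precisely when the number of non-interfering concepts allowed per pair of concept names is at most logarithmic. All proofs are given in the appendix.

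## 2 Background

We recall the logic $\mathcal{EL}^{\bowtie}_{reg}$ of Ibáñez-García et al. (2020).

**Syntax.** Some concept names are designated as *natural*. *Natural concepts* are built from natural names using $\sqcap$ and $\bowtie$. *Concepts* are built from $\top$, concept names and natural concepts using $\sqcap$ and $\exists r$, where $r$ is a role name. We identify $N\bowtie N'$ with $N'\bowtie N$. A *TBox* is a finite set of concept inclusions (CIs) $E\sqsubseteq F$ and non-interference assertions $X\lessdot(A,A')$, where $X$ is a natural concept and $A,A'$ are natural names. The *size* of a TBox or CI is its number of symbols, each name counting as one.

**Semantics.** An $m$-dimensional interpretation $\mathcal I$ assigns a set $A^{\mathcal I}\subseteq\mathbb R^m$ to each concept name of a signature and a set $r^{\mathcal I}\subseteq\mathbb R^m\times\mathbb R^m$ to each role name. Natural names receive convex sets. We put $\top^{\mathcal I}=\mathbb R^m$, interpret $\sqcap$ and $\exists r$ as usual, and put

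$$(N\bowtie N')^{\mathcal I}=\mathrm{conv}(N^{\mathcal I}\cup N'^{\mathcal I}).$$

For all natural names $A,A'$, the interpretation also provides a map $\kappa_{(A,A')}$. It sends each $p\in(A\bowtie A')^{\mathcal I}$ to a pair $(p_1,p_2)\in A^{\mathcal I}\times A'^{\mathcal I}$ such that $p$ lies on the segment $[p_1,p_2]$ and $\kappa_{(A',A)}(p)=(p_2,p_1)$. The assertion $X\lessdot(A,A')$ holds if $p\in X^{\mathcal I}$ always implies $p_1\in X^{\mathcal I}$. The CI $E\sqsubseteq F$ holds if $E^{\mathcal I}\subseteq F^{\mathcal I}$.

A *countermodel* for a TBox $\mathcal T$ and a CI $\alpha$ is an interpretation that satisfies all axioms of $\mathcal T$ but not $\alpha$. We write $\mathcal T\models\alpha$ if there is no countermodel in any dimension.

Assertions $X\lessdot(A,A)$ always hold, since the definition forces $\kappa_{(A,A)}(p)=(p,p)$. For distinct natural names $N,N'$, let $U(N,N')=\{X\mid X\lessdot(N,N')\in\mathcal T\}$. For all other pairs of natural concepts, let $U(N,N')=\emptyset$. Given a set $S$ of concepts, we write $S^{\mathcal I}$ for the intersection of their regions, and

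$$\mathrm{ret}_S(N,N')=\{N\}\cup(S\cap U(N,N'))$$

for the concepts retained on the side of $N$. The following is immediate from the semantics.

**Observation 1.** *In every model $\mathcal I$ of $\mathcal T$,*
$$S^{\mathcal I}\cap(N\bowtie N')^{\mathcal I}\subseteq\mathrm{conv}\big(\mathrm{ret}_S(N,N')^{\mathcal I}\cup\mathrm{ret}_S(N',N)^{\mathcal I}\big).$$

## 3 The Dimension of Countermodels

**Definition 1.** If $\mathcal T\not\models\alpha$, then $\dim(\mathcal T,\alpha)$ is the least dimension of a countermodel. The *width* of $\mathcal T$ is the maximum of $|U(A,A')\cup U(A',A)|$ over all natural names $A,A'$.

Our main result is the following lower bound.

**Theorem 1.** *There are role-free TBoxes $\mathcal T$ over natural concept names such that $\mathcal T\not\models O\sqsubseteq C$ for two names $O,C$, with the following parameters.*

*(a) For every $k\ge1$, there is one of size $O(k)$ and width $2k$, consisting of $123k+38$ axioms, with $\dim(\mathcal T,O\sqsubseteq C)\ge 2^k$.*

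*(b) For every $w\ge2$, there is one of size $O(w^3)$ and width $w$ with $\dim(\mathcal T,O\sqsubseteq C)\ge\binom{w}{\lfloor w/2\rfloor}$.*

The upper bound applies to the full language, including roles and non-natural names.

**Theorem 2.** *Let $\mathcal T$ have width $w$, and let $\mathcal T$ and the CI $\alpha$ have total size at most $n$. If $\mathcal T\not\models\alpha$, then there is a countermodel of dimension at most $n^2 2^{w+1}$ in which all natural names denote polyhedral cones.*

Since $\binom{w}{\lfloor w/2\rfloor}\ge 2^w/(w+1)$, Theorem 1(b) is optimal up to a factor polynomial in $w$.

**Corollary 1.** *The largest value of $\dim(\mathcal T,\alpha)$ over inputs of size at most $n$ is $2^{\Theta(n)}$. Over inputs of size at most $n$ and width at most $w(n)$, it is bounded by a polynomial in $n$ if and only if $w(n)=O(\log n)$.*

Section 4 defines the TBoxes of Theorem 1 and shows that they have no small countermodels. Section 5 proves Theorem 2, and uses the same construction to show that these TBoxes do have countermodels.

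## 4 Forcing Many Dimensions

### 4.1 Petals

We use one external result.

**Sunflower Theorem** (Jeffs 2019, Corollary 2.1). *Let $d\ge1$ and $h\ge d+1$. Let $V_1,\dots,V_h$ be open convex subsets of $\mathbb R^d$ whose pairwise intersections all equal the same nonempty set $V$. If $b_i\in V_i$ for each $i$, then $\mathrm{conv}\{b_1,\dots,b_h\}$ meets $V$.*

This fails without openness, as segments through a common point show, and the semantics does not require regions to be open. We deal with this in two steps. First, we strengthen the condition on pairwise intersections.

**Definition 2.** Finitely many convex sets $P_s$ ($s\in\mathcal S$) are *separated petals* around a convex set $O$ if they all contain $O$ and the following holds. For all distinct $s,s'$ there are convex sets $X\supseteq P_s$ and $Y\supseteq P_{s'}$ such that $X\cap Y\subseteq O$ and every petal is contained in $X$ or in $Y$.

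For a convex set $K$ and $p\in K$, consider the linear subspace

$$L(K,p)=\{v\mid p+\varepsilon v\in K\text{ and }p-\varepsilon v\in K\text{ for some }\varepsilon>0\}.$$

We write $\mathrm{int}_H$ for the interior relative to an affine subspace $H$.

**Lemma 1.** *Let $P_s$ $(s\in\mathcal S)$ be separated petals around $O$ in $\mathbb R^m$. Let $p\in O$, $L=L(O,p)$ and $H=p+L$. Call $s$ flat if $L(P_s,p)=L$. Suppose that points $b_s\in\mathrm{int}_H(P_s\cap H)$ can be chosen for the flat $s$ so that their convex hull misses $O$. Then $m\ge|\mathcal S|$.*

Intuitively, each petal that is not flat uses up a direction outside $L$. The flat petals form an open sunflower inside $H$, so there are at most $\dim L$ of them.

The second step is to obtain *interior* points $b_s$, since convex sets that are not closed may differ only on their boundaries. Two opposite betweenness conditions achieve this, provided that $p$ is chosen to minimize $\dim L(O,p)$ among the points of $O\setminus C$.

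**Lemma 2.** *Let $P_s$ $(s\in\mathcal S)$ be separated petals around $O$ in $\mathbb R^m$. Let $B,C$ be convex sets with $O\cap B\subseteq C$. Suppose that for every $s$ there is a set $B_s\subseteq B\cap P_s$ with*
$$O\subseteq\mathrm{conv}\big(B_s\cup(C\cap P_s)\big)\qquad\text{and}\qquad B_s\subseteq\mathrm{conv}\big(O\cup(C\cap P_s)\big).$$
*If $O\not\subseteq C$, then $m\ge|\mathcal S|$.*

### 4.2 Generating Petals with a TBox

We now impose the conditions of Lemma 2 on exponentially many petals with a small TBox. An automaton writes the index of a petal into a shift register, and a decoder derives the concept names that define this petal.

A *shift automaton* of length $w$ has finitely many states, an initial state $q_0$, a final state $q_f$, and transitions $e=(q,b,q')$ with $b\in\{0,1\}$. A configuration is a pair $(q,S)$ with $S\subseteq\{1,\dots,w\}$. The transition $e$ leads from $(q,S)$ to $(q',\mathrm{sh}_b(S))$, where

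$$\mathrm{sh}_0(S)=\{l+1\mid l\in S,\ l<w\},\qquad \mathrm{sh}_1(S)=\mathrm{sh}_0(S)\cup\{1\}.$$

*Reachable* means reachable from $(q_0,\emptyset)$. We call $S$ an *output* if $(q_f,S)$ is reachable.

A *decoder* has three parts: a finite set $\mathcal X$ of natural names that includes $G_1,\dots,G_w$; a set $\mathcal D$ of CIs over $\mathcal X$ of the forms $X\sqsubseteq X'$ and $X\sqcap X'\sqsubseteq X''$; and a set of *opposite pairs* $\{X,Y\}\subseteq\mathcal X$. Let $\mathcal D(S)$ be the least subset of $\mathcal X$ that contains $G_l$ for all $l\in S$ and is closed under $\mathcal D$.

**Definition 3.** A *scheme* $\mathfrak S$ consists of a shift automaton, a decoder and a nonempty set $\mathcal S$ of outputs such that:

- **(D1)** For no output $S$ does $\mathcal D(S)$ contain both members of an opposite pair.
- **(D2)** For each $S\in\mathcal S$, the set $\mathcal D(S)$ contains a member of every opposite pair. For distinct $S,S'\in\mathcal S$, the sets $\mathcal D(S)$ and $\mathcal D(S')$ contain different members of some opposite pair.

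The TBox $\mathcal T_{\mathfrak S}$ uses three copies $R_{j,1},\dots,R_{j,w}$ of the register, with $j\in\{0,1,2\}$ taken modulo 3. All names are natural. We write $A\sqsubseteq A_1\bowtie_j A_2$ for the CI $A\sqsubseteq A_1\bowtie A_2$ together with the assertions $R_{j,l}\lessdot(A_1,A_2)$ and $R_{j,l}\lessdot(A_2,A_1)$ for all $l$.

The TBox contains $\mathcal D$ and the following axioms, for all $j$, all $j'\ne j$, all $l\le w$ and all transitions $e=(q,b,q')$:

$$
\begin{aligned}
&R_{j,l}\sqsubseteq G_l,\qquad O\sqsubseteq X\ \ (X\in\mathcal X),\qquad X\sqcap Y\sqsubseteq O\ \ (\{X,Y\}\text{ opposite}) &&(1)\\
&O\sqsubseteq Q_{q_0,1}\bowtie Q_{q_0,2} &&(2)\\
&Q_{q,j}\sqsubseteq M_{e,j,j+1}\bowtie_j M_{e,j,j+2} &&(3)\\
&M_{e,j,j'}\sqsubseteq Q_{q',j'},\qquad M_{e,j,j'}\sqcap R_{j,l}\sqsubseteq R_{j',l+1}\ \ (l<w),\qquad M_{e,j,j'}\sqsubseteq R_{j',1}\ \ (\text{if }b=1) &&(4)\\
&Q_{q_f,j}\sqsubseteq B_j\bowtie_j C_j &&(5)\\
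&B_j\sqsubseteq B,\qquad C_j\sqsubseteq C,\qquad O\sqcap B\sqsubseteq C &&(6)\\
&B_j\sqsubseteq C_j\bowtie O,\qquad R_{j,l}\lessdot(C_j,O) &&(7)
\end{aligned}
$$

Its width is $w$. By (3) and (4), a point that stores a configuration in one register lies between two points that store the next configuration in the other two registers. These two points must use different registers. Otherwise convexity would pass the new contents back to the original point.

**Proposition 1.** *Every model of $\mathcal T_{\mathfrak S}$ of dimension less than $|\mathcal S|$ satisfies $O\sqsubseteq C$.*

### 4.3 Two Schemes

**Scheme A.** Let $w=2k$. The states are $q_0=q_f$, $s_0$ and $s_1$. The transitions are $(q_0,b,s_b)$ and $(s_b,1-b,q_0)$ for $b\in\{0,1\}$. Every output contains at most one element of each pair $\{2i-1,2i\}$. Let $\mathcal S$ consist of the $2^k$ sets that contain exactly one element of each pair. All of them are outputs.

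Take $\mathcal X=\{G_1,\dots,G_w\}$, $\mathcal D=\emptyset$, and the opposite pairs $\{G_{2i-1},G_{2i}\}$. Then (D1) and (D2) hold. Lines (1)–(7) contribute $9k$, $1$, $48k+12$, $48k+12$, $12k+3$, $7$ and $6k+3$ axioms of constant size, which makes $123k+38$ in total.

**Scheme B.** Let $w\ge2$ and $k=\lfloor w/2\rfloor$. The states are the pairs $(i,c)$ with $0\le i\le w$ and $0\le c\le k$, where $q_0=(0,0)$ and $q_f=(w,k)$. The transitions are all triples $((i,c),b,(i+1,c+b))$ between states. This automaton is acyclic, and its outputs are exactly the $k$-element sets. Let $\mathcal S$ consist of all of them.

The decoder has additional names $X_{i,c}$ and $Y_{i,c}$ for $1\le i\le w$ and $1\le c\le k$. It contains the following CIs whenever the indices are in range:

$$
\begin{aligned}
G_i&\sqsubseteq X_{i,1},& X_{i-1,c}&\sqsubseteq X_{i,c},& X_{i-1,c-1}\sqcap G_i&\sqsubseteq X_{i,c},\\
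G_i&\sqsubseteq Y_{i,1},& Y_{i+1,c}&\sqsubseteq Y_{i,c},& Y_{i+1,c-1}\sqcap G_i&\sqsubseteq Y_{i,c}.
\end{aligned}
$$

Thus $X_{i,c}\in\mathcal D(S)$ iff $S$ has at least $c$ elements $\le i$, and $Y_{i,c}\in\mathcal D(S)$ iff $S$ has at least $c$ elements $\ge i$. The opposite pairs are $\{X_{i,c},Y_{i+1,k+1-c}\}$ for $i<w$.

For a $k$-element set $S$, exactly one member of each opposite pair lies in $\mathcal D(S)$. Two distinct such sets have different numbers of elements $\le i$ for some $i<w$. Hence (D1) and (D2) hold. There are $O(w^2)$ transitions, so the TBox has size $O(w^3)$.

## 5 Constructing Countermodels

### 5.1 Type Systems

Fix $\mathcal T$ and a CI $E_0\sqsubseteq F_0$, of total size at most $n$. Let $\mathsf{Sub}$ be the closure under subconcepts of the following: $\top$, $E_0$, $F_0$, both sides of every CI in $\mathcal T$, and the concepts $X$ and $A\bowtie A'$ for every $X\lessdot(A,A')\in\mathcal T$. Let $\mathsf{Nat}$ be the set of natural concepts in $\mathsf{Sub}$. Then $|\mathsf{Nat}|<|\mathsf{Sub}|\le n$.

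Given a family of subsets of $\mathsf{Sub}$, let $\mathrm{cl}(S)$ be the intersection of its members that contain $S$, or $\mathsf{Sub}$ if there are none. Put

$$\mathrm{side}_S(N,N')=\mathsf{Nat}\cap\mathrm{cl}(\mathrm{ret}_S(N,N')).$$

**Definition 4.** The family is a *type system* if every member $t$ satisfies the following conditions, where all concepts range over $\mathsf{Sub}$.

- **(T1)** We have $\top\in t$. We have $E\sqcap F\in t$ iff $E,F\in t$. If $E\in t$ and $E\sqsubseteq F\in\mathcal T$, then $F\in t$.
- **(T2)** If $N\in t$ or $N'\in t$, then $N\bowtie N'\in t$.
- **(T3)** If $\exists r.E\in t$ and $F\in\mathrm{cl}(\{E\})$, then $\exists r.F\in t$.
- **(T4)** If $N\bowtie N'\in t$, then $\mathrm{side}_t(N,N')\cap\mathrm{side}_t(N',N)\subseteq t$.

**Lemma 3.** *For an $m$-dimensional model $\mathcal I$ of $\mathcal T$, the sets $\{E\in\mathsf{Sub}\mid p\in E^{\mathcal I}\}$ with $p\in\mathbb R^m$ form a type system.*

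### 5.2 From Types to Cones

For the converse, we must split points as (T4) prescribes. Adding a fresh direction for each split need not terminate, because the new points may have to be split in turn. The next lemma uses one block of coordinates for each *kind* of split.

**Lemma 4.** *Let $\Lambda$ be a finite set and $\Delta$ a set of pairs of subsets of $\Lambda$. There are $m\le|\Lambda||\Delta|+1$ and a map $\tau:\mathbb R^m\to2^\Lambda$ such that:*

*(a) each $\tau(p)$ is the intersection of $\Lambda$ with some components of pairs in $\Delta$;*

*(b) for each $N\in\Lambda$, the set $\{p\mid N\in\tau(p)\}$ is a polyhedral convex cone containing $0$;*

*(c) if $(x,y)\in\Delta$ and $x\cap y\subseteq\tau(p)$, then $p$ is the midpoint of two points $p_1,p_2$ with $x\subseteq\tau(p_1)$ and $y\subseteq\tau(p_2)$;*

*(d) if $(x,x)\in\Delta$, then $\tau(p)=x$ for infinitely many $p$.*

For a TBox of width $w$, each concept $N\bowtie N'$ gives rise to at most $2^w$ kinds of split. This yields the following.

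**Proposition 2.** *Let $\mathcal T$ have width $w$. If some member of a type system contains $E_0$ but not $F_0$, then $E_0\sqsubseteq F_0$ has a countermodel of dimension at most $n^2 2^{w+1}$ in which all natural names denote polyhedral cones.*

Theorem 2 follows from Lemma 3 and Proposition 2.

### 5.3 Countermodels for the Lower Bound

**Lemma 5.** *For every scheme $\mathfrak S$, there is a type system for $\mathcal T_{\mathfrak S}$ and $O\sqsubseteq C$ with a member that contains $O$ but not $C$.*

By Proposition 2, we obtain $\mathcal T_{\mathfrak S}\not\models O\sqsubseteq C$. Applying Proposition 1 to Schemes A and B completes the proof of Theorem 1.

## 6 Bounded and Closed Regions

In applications, regions are often compact. The TBoxes $\mathcal T_{\mathfrak S}$ have no countermodels with compact regions. Indeed, their axioms force $\mathrm{conv}(O\cup C)=\mathrm{conv}(B_0\cup B_1\cup B_2\cup C)$, and by (6) every extreme point of this set lies in $C$. One may therefore wonder whether the exponential growth disappears for compact regions. It does not.

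Let $\mathcal T'$ be obtained from the TBox of Scheme B by deleting (7) and replacing (2) with

$$O'\sqsubseteq O,\qquad O'\sqsubseteq Q_{q_0,1}\bowtie Q_{q_0,2},$$

where $O'$ is a fresh natural name.

**Theorem 3.** *For every $w\ge2$, the role-free TBox $\mathcal T'$ has size $O(w^3)$ and width $w$. The CI $O'\sqsubseteq C$ has a countermodel in which all names denote polytopes. Every countermodel in which $O$ and $C$ denote closed sets has dimension at least $\binom{w}{\lfloor w/2\rfloor}$.*

## 7 Related Work

Ibáñez-García et al. (2020) proved that subsumption under the geometric semantics is PSpace-hard, building on Schockaert and Prade (2013). Their reduction uses non-interference to carry a state through a sequence of interpolation steps, and our shift register follows this idea. Their correctness proof uses a model with one coordinate for each propositional world. They do not show that so many coordinates are necessary, and they give no dimension bound for arbitrary TBoxes.

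Convex models of ontologies without a hull operator were studied by Gutiérrez-Basulto and Schockaert (2018), by Özçep, Leemhuis and Wolter (2020), and by Lacerda et al. (2024). A model is *strongly TBox-faithful* if it satisfies only entailed TBox axioms. Theorem 1 shows that the polynomial dimension achieved by Lacerda et al. cannot be retained in $\mathcal{EL}^{\bowtie}_{reg}$, even if faithfulness is required only for inclusions between concept names. Schockaert and Li (2015) used Radon's theorem to obtain RCC8 networks whose convex solutions need arbitrarily high dimension. In that setting, a dimension linear in the number of regions suffices.

The closest geometric work is that of Jeffs (2019; 2022). He showed that some intersection-closed patterns of $n$ *open* convex sets need dimension $\binom{n-1}{\lfloor(n-1)/2\rfloor}$. The idea of obtaining exponentially many petals as intersections of few sets is his. The same patterns have closed realizations in dimension $n-1$, so his bound does not apply to the semantics considered here. Lemmas 1 and 2 replace openness by conditions on intersections and hulls, and Section 4.2 expresses these conditions succinctly.

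Wehrung and Semenova (2004) embedded every lattice into the lattice of convex subsets of a vector space, using trees of points. Their space is finite-dimensional for finite lower bounded lattices. We use their contraction of sibling nodes for the polytopes of Theorem 3. Cyclic axioms lead to infinite trees, which is why Theorem 2 uses the different construction of Lemma 4. Our treatment of roles follows the usual canonical models for $\mathcal{EL}$ (Baader, Brandt and Lutz 2005).

## 8 Conclusions and Future Work

We have shown that countermodels in $\mathcal{EL}^{\bowtie}_{reg}$ need dimension $2^{\Theta(n)}$ in the worst case, and that the dependence on the width $w$ is $2^w$ up to polynomial factors. An embedding method that respects non-interference assertions and uses polynomially many dimensions must therefore, for some TBoxes, satisfy subsumptions that are not entailed. Without such assertions, any given non-entailed subsumption can be refuted in dimension $2n^2$.

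We do not know whether this quadratic bound is optimal. Our TBoxes are also deliberately artificial. It would be useful to find structural conditions, other than small width, under which realistic ontologies have countermodels of low dimension.

## References

Baader, F.; Brandt, S.; and Lutz, C. 2005. Pushing the $\mathcal{EL}$ envelope. In *Proc. IJCAI*.

Gärdenfors, P. 2000. *Conceptual Spaces: The Geometry of Thought*. MIT Press.

Gutiérrez-Basulto, V., and Schockaert, S. 2018. From knowledge graph embedding to ontology embedding? An analysis of the compatibility between vector space representations and rules. In *Proc. KR*.

Ibáñez-García, Y.; Gutiérrez-Basulto, V.; and Schockaert, S. 2020. Plausible reasoning about $\mathcal{EL}$-ontologies using concept interpolation. In *Proc. KR*. arXiv:2006.14437.

Jeffs, R. A. 2019. Sunflowers of convex open sets. *Advances in Applied Mathematics* 111. arXiv:1810.03741.

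Jeffs, R. A. 2022. Embedding dimension phenomena in intersection complete codes. *Selecta Mathematica* 28. arXiv:1909.13406.

Lacerda, V.; Ozaki, A.; and Guimarães, R. 2024. Strong faithfulness for $\mathcal{ELH}$ ontology embeddings. *Transactions on Graph Data and Knowledge* 2(3). arXiv:2310.02198.

Özçep, Ö. L.; Leemhuis, M.; and Wolter, D. 2020. Cone semantics for logics with negation. In *Proc. IJCAI*.

Schockaert, S., and Li, S. 2015. Realizing RCC8 networks using convex regions. *Artificial Intelligence* 218. arXiv:1410.2442.

Schockaert, S., and Prade, H. 2013. Interpolative and extrapolative reasoning in propositional theories using qualitative knowledge about conceptual spaces. *Artificial Intelligence* 202.

Wehrung, F., and Semenova, M. V. 2004. Sublattices of lattices of convex subsets of vector spaces. *Algebra and Logic* 43. arXiv:math/0501324.

# Appendix

## Proof of Corollary 1

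The upper bounds follow from Theorem 2, since the width is at most $n$. Choose $c$ such that the inputs of Theorem 1(a) have size at most $ck$. Taking $k=\lfloor n/c\rfloor$ gives the lower bound $2^{\Omega(n)}$.

For the second statement, take $k=\min(\lfloor w(n)/2\rfloor,\lfloor n/c\rfloor)$. If $w(n)/\log n$ is unbounded, then so is $k/\log n$, and $2^k$ is not polynomially bounded. ∎

## Proofs for Section 4

We use three elementary facts about convex sets $K,K'\subseteq\mathbb R^m$ that contain $p$.

- **(F1)** $L(K\cap K',p)=L(K,p)\cap L(K',p)$. In particular, $L(K,p)$ is monotone in $K$.
- **(F2)** With $H=p+L(K,p)$, we have $p\in\mathrm{int}_H(K\cap H)$.
- **(F3)** If $p=\sum_i\lambda_ip_i$ is a convex combination of points of $K$ with all $\lambda_i>0$, then $p_i\in p+L(K,p)$ and $L(K,p_i)\subseteq L(K,p)$.

For (F1), take the smaller of the two values of $\varepsilon$. For (F2), take the hull of the points $p\pm\varepsilon v$, with $v$ ranging over a basis of $L(K,p)$. For (F3), the points $p\pm\lambda_i(p_i-p)$ are again convex combinations of the given points. Moreover, $p_i\pm\varepsilon v\in K$ implies $p\pm\lambda_i\varepsilon v\in K$.

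**Proof of Lemma 1.** Let $d=\dim L$. For each non-flat $s$, choose $v_s\in L(P_s,p)\setminus L$. We show that these vectors are linearly independent modulo $L$.

Suppose not. Take a relation $\sum_{s\in I}\alpha_sv_s\in L$ with all $\alpha_s\ne0$ and with $I$ nonempty and minimal. Then $I$ has two distinct elements $s_1,s_2$. Let $X\supseteq P_{s_1}$ and $Y\supseteq P_{s_2}$ be as in Definition 2, and put

$$I_1=\{s\in I\setminus\{s_2\}\mid P_s\subseteq X\},\qquad u=\sum_{s\in I_1}\alpha_sv_s.$$

Then $u\in L(X,p)$. For $s\in I\setminus I_1$ we have $P_s\subseteq Y$, and we also have $L\subseteq L(Y,p)$. The relation therefore gives $u\in L(Y,p)$. By (F1), $u\in L(X\cap Y,p)\subseteq L$. As $s_1\in I_1\subsetneq I$, this contradicts minimality. Hence at most $m-d$ indices are not flat.

It remains to show that at most $d$ indices are flat. If $d=0$, a flat $s$ would give $b_s=p\in O$, which is excluded. Let $d\ge1$. Definition 2 gives $P_s\cap P_{s'}=O$ for $s\ne s'$. For flat $s$, the sets $\mathrm{int}_H(P_s\cap H)$ are thus open convex subsets of $H$ whose pairwise intersections all equal $\mathrm{int}_H(O\cap H)$. This set contains $p$ by (F2). If there were more than $d$ flat indices, the Sunflower Theorem would give a point of $O$ in the hull of the $b_s$. ∎

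**Proof of Lemma 2.** Choose $p\in O\setminus C$ such that $L=L(O,p)$ has minimum dimension, and let $H=p+L$.

We first find an affine function $f$ on $H$ and a point $p'\in O\cap H$ such that $f\le0$ on $C\cap H$ and $f(p')>0$. If $C\cap H=\emptyset$, take $f=1$ and $p'=p$. Otherwise, weak separation of $p$ from $C\cap H$ gives a nonconstant affine $f$ with $f(p)\ge0$ and $f\le0$ on $C\cap H$. By (F2), there is a suitable $p'$ near $p$.

Let $s$ be flat. Since $p'-p\in L$, the point $p$ is a convex combination, with positive weights, of $p'$ and a point of $O$. By (F3),

$$L(P_s,p')\subseteq L(P_s,p)=L.$$

Write $p'$ as a convex combination, with positive weights, of points of $B_s\cup(C\cap P_s)$. These points lie in $P_s$, and hence in $H$ by (F3). One of them, say $b_s$, satisfies $f(b_s)>0$. It is not in $C$, so it lies in $B_s$.

Now write $b_s$ as a convex combination, with positive weights, of points of $O\cup(C\cap P_s)$. Since $C$ is convex and $b_s\notin C$, one of these points, say $o$, lies in $O\setminus C$. By (F1) and (F3),

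$$L(O,o)\subseteq L(P_s,o)\subseteq L(P_s,b_s)\subseteq L(P_s,p')\subseteq L.$$

By the choice of $p$, all these spaces are equal. Hence $b_s\in\mathrm{int}_H(P_s\cap H)$ by (F2).

The hull of the points $b_s$ lies in $B\cap H$, and $f$ is positive on it. It therefore lies in $B\setminus C$, which is disjoint from $O$. Lemma 1 now gives $m\ge|\mathcal S|$. ∎

**Proof of Proposition 1.** Fix a model, and identify names with their regions. For $S\subseteq\{1,\dots,w\}$, put

$$R_j[S]=\bigcap_{l\in S}R_{j,l},\qquad P_S=\bigcap_{X\in\mathcal D(S)}X,\qquad Z(q,S)=\bigcup_j\big(Q_{q,j}\cap R_j[S]\big),$$

where empty intersections are $\mathbb R^m$. By $\mathcal D$ and (1), we have $R_j[S]\subseteq P_S$ and $O\subseteq P_S$. By (1) and (D2), the sets $P_S$ with $S\in\mathcal S$ are separated petals around $O$.

Axiom (2) gives $O\subseteq\mathrm{conv}\,Z(q_0,\emptyset)$. For a transition $(q,b,q')$, Observation 1 with (3) and (4) gives

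$$Z(q,S)\subseteq\mathrm{conv}\,Z(q',\mathrm{sh}_b(S)).$$

By induction along a run, $O\subseteq\mathrm{conv}\,Z(q_f,S)$ for every output $S$.

Let $B_S=\bigcup_j(B_j\cap R_j[S])$, which is a subset of $B\cap P_S$. Observation 1 with (5) and (6) gives

$$Z(q_f,S)\subseteq\mathrm{conv}\big(B_S\cup(C\cap P_S)\big).$$

With (6) and (7), it gives $B_S\subseteq\mathrm{conv}(O\cup(C\cap P_S))$. Finally, $O\cap B\subseteq C$ by (6). The claim follows from Lemma 2. ∎

## Proofs for Section 5

**Proof of Lemma 3.** In this family, $F\in\mathrm{cl}(S)$ holds iff $S^{\mathcal I}\subseteq F^{\mathcal I}$. Conditions (T1)–(T3) follow directly from the semantics.

For (T4), let $t$ be the set associated with $p$, let $N\bowtie N'\in t$, and let $F$ belong to both sides. Then $F^{\mathcal I}$ contains $\mathrm{ret}_t(N,N')^{\mathcal I}$ and $\mathrm{ret}_t(N',N)^{\mathcal I}$. It is convex, because $F$ is natural. By Observation 1, it contains $p$. ∎

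**Proof of Lemma 4.** We work with tables that have a column for each $\delta\in\Delta$ and a row for each $\rho\in\Lambda\cup\{*\}$, where $*$ is a new symbol. For $\delta=(x,y)$, put $z_\delta=x\cap y$. The cell $(\delta,\rho)$ exists iff $\rho\notin z_\delta$. Its *label* $a(\delta,\rho)$ is $x$ if $\rho\notin x$, and $y$ otherwise. In both cases,

$$\rho\notin a(\delta,\rho)\qquad\text{and}\qquad z_\delta\subseteq a(\delta,\rho).$$

A *table* assigns a real number to each cell. Let $V$ be the space of tables modulo those that are constant on each column. Then $\dim V\le|\Lambda||\Delta|$. Each $p\in V$ has a unique representative $\hat p$ in which every column has minimum $0$.

Let $\varepsilon=1/(|\Delta|+1)$. The cell $(\delta,\rho)$ is *covered* in a table $u$ if

$$u(\delta,\rho)\le\varepsilon\sum_{\delta':\ z_{\delta'}\subseteq a(\delta,\rho)}u(\delta',\rho).$$

The cells in this sum exist, because $\rho\notin a(\delta,\rho)$. Define $\tau(p)$ as the intersection of $\Lambda$ with the labels of all cells that are not covered in $\hat p$. This gives (a).

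For $N\in\Lambda$, call a table *$N$-good* if it is nonnegative on all columns $\delta$ with $N\notin z_\delta$, and every cell whose label omits $N$ is covered in it. Both conditions involve only columns $\delta$ with $N\notin z_\delta$.

*Claim. Row $N$ of an $N$-good table is zero. Moreover, $N\in\tau(p)$ iff $p$ has an $N$-good representative, and in that case $\hat p$ is one.*

Let $u$ be $N$-good. The cells of row $N$ lie exactly in the columns with $N\notin z_\delta$, and their labels omit $N$. They are therefore nonnegative and covered. If there are any, their maximum $\mu$ satisfies $\mu\le\varepsilon|\Delta|\mu$, so $\mu=0$. Each column with $N\notin z_\delta$ thus has minimum $0$. If $u$ represents $p$, it agrees with $\hat p$ on these columns. Hence $\hat p$ is $N$-good, and $N\in\tau(p)$. Conversely, if $N\in\tau(p)$, then $\hat p$ is $N$-good by definition. This proves the claim.

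The $N$-good tables form a polyhedral cone. By the claim, $\{p\mid N\in\tau(p)\}$ is its image in $V$. This proves (b).

For (c), let $\delta=(x,y)$ and $z_\delta\subseteq\tau(p)$. Choose $\mu\ge0$ such that $\varepsilon\mu$ is at least as large as every entry of $\hat p$. Obtain $u$ from $\hat p$ by adding $\mu$ to column $\delta$. Then $u$ is nonnegative and represents $p$. It is $N'$-good for every $N'\in z_\delta$, because this property does not involve column $\delta$. In particular, $u$ vanishes on the rows in $z_\delta$.

We can thus write $u=u_1+u_2$, where $u_1$ keeps the rows outside $x$, $u_2$ keeps the rows in $x\setminus y$, and all other rows are set to zero. In column $\delta$, the rows kept by $u_1$ have label $x$, and those kept by $u_2$ have label $y$.

We show that $u_1$ is $N$-good for every $N\in x$. Consider a cell $(\delta',\rho)$ whose label omits $N$. If $u_1$ does not keep row $\rho$, the cell is trivially covered. Otherwise $a(\delta,\rho)=x$ contains $N$, so $\delta'\ne\delta$ and $u_1(\delta',\rho)=\hat p(\delta',\rho)$. There are two cases.

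- Suppose $z_\delta\subseteq a(\delta',\rho)$. Then the sum for this cell includes $u_1(\delta,\rho)\ge\mu$, so the cell is covered.
- Suppose $a(\delta',\rho)$ omits some $N'\in z_\delta$. Then the cell is covered in $u$. It is also covered in $u_1$, which agrees with $u$ on row $\rho$.

The same argument shows that $u_2$ is $N$-good for every $N\in y$. By the claim, the points represented by $2u_1$ and $2u_2$ satisfy (c).

For (d), let $\delta=(x,x)$. If $x=\Lambda$, then $\tau(0)=x$. Otherwise column $\delta$ has at least two cells. The table with entry $1$ at $(\delta,*)$ and $0$ elsewhere then has minimum $0$ in every column. Its only uncovered cell is $(\delta,*)$, which has label $x$. So in both cases $\tau$ takes the value $x$. Finally, replace $V$ by $V\times\mathbb R$ and let $\tau$ ignore the last coordinate. This preserves (a)–(c) and gives (d). ∎

**Proof of Proposition 2.** Conditions (T1)–(T4) hold for $\mathsf{Sub}$ and are preserved under intersections. For (T4), this is because $\mathrm{side}_t$ is monotone in $t$. Hence they hold for every set $\mathrm{cl}(S)$.

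Apply Lemma 4 with $\Lambda=\mathsf{Nat}$, and let $\Delta$ consist of the following pairs:

- $(x_E,x_E)$ for each $E\in\mathsf{Sub}$, where $x_E=\mathsf{Nat}\cap\mathrm{cl}(\{E\})$;
- $(\mathrm{side}_S(N,N'),\mathrm{side}_S(N',N))$ for each $N\bowtie N'\in\mathsf{Sub}$, with its operands in a fixed order, and each $S\subseteq U(N,N')\cup U(N',N)$.

Then $|\Delta|\le n2^{w+1}$, so $m\le(n-1)n2^{w+1}+1\le n^22^{w+1}$.

By (d), we can choose distinct points $p_E$ with $\tau(p_E)=x_E$. Put $t(p_E)=\mathrm{cl}(\{E\})$, and put $t(p)=\mathrm{cl}(\tau(p))$ for all other points. By (a), each $\tau(p)$ has the form $\mathsf{Nat}\cap\mathrm{cl}(S)$. It follows that $t(p)\cap\mathsf{Nat}=\tau(p)$ for all $p$. For the names occurring in $\mathsf{Sub}$, define

$$A^{\mathcal I}=\{p\mid A\in t(p)\},\qquad r^{\mathcal I}=\{(p,p_E)\mid\exists r.E\in t(p)\}.$$

By (b), natural names denote polyhedral cones. By (T4) and (c), we have:

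(†) If $N\bowtie N'\in t(p)$, then $p$ is the midpoint of points $p_1,p_2$ with $\mathrm{ret}_{t(p)}(N,N')\subseteq t(p_1)$ and $\mathrm{ret}_{t(p)}(N',N)\subseteq t(p_2)$.

We show by induction on $E\in\mathsf{Sub}$ that $E^{\mathcal I}=\{p\mid E\in t(p)\}$.

- For names this is the definition. For $\top$ and conjunctions it follows from (T1).
- The set $\{p\mid N\bowtie N'\in t(p)\}$ is convex by (b) and contains $N^{\mathcal I}\cup N'^{\mathcal I}$ by (T2). It is contained in the hull of this union by (†).
- If $\exists r.E\in t(p)$, then $p_E$ is an $r$-successor of $p$ in $E^{\mathcal I}$. Conversely, every $r$-successor of $p$ in $E^{\mathcal I}$ is some $p_{E'}$ with $\exists r.E'\in t(p)$ and $E\in\mathrm{cl}(\{E'\})$. Then $\exists r.E\in t(p)$ by (T3).

All CIs of $\mathcal T$ now hold by (T1). For distinct natural names with $A\bowtie A'\in\mathsf{Sub}$, use (†) to define $\kappa_{(A,A')}(p)=(p_1,p_2)$ and $\kappa_{(A',A)}(p)=(p_2,p_1)$. This satisfies the non-interference assertions. Put $\kappa_{(A,A)}(p)=(p,p)$. For the remaining unordered pairs, choose any decomposition of $p$. One exists because both regions are convex and nonempty.

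Finally, $F_0\notin\mathrm{cl}(\{E_0\})$ by assumption, so $p_{E_0}\in E_0^{\mathcal I}\setminus F_0^{\mathcal I}$. ∎

**Proof of Lemma 5.** Write $O^*=\{O\}\cup\mathcal X$ and $R_j(S)=\{R_{j,l}\mid l\in S\}$. Consider the following sets of names:

$$
\begin{aligned}
\mathrm{centre}&=O^*\\
\mathrm{start}(j)&=O^*\cup\{Q_{q_0,j}\}&&j\in\{1,2\}\\
\mathrm{step}(e,S,j,j')&=O^*\cup\{M_{e,j,j'},Q_{q',j'}\}\cup R_j(S)\cup R_{j'}(\mathrm{sh}_b(S))&&e=(q,b,q'),\ (q,S)\text{ reachable},\ j'\ne j\\
\beta(S,j)&=\{B_j,B\}\cup R_j(S)\cup\mathcal D(S)&&S\text{ an output}\\
\gamma(S,j)&=\{C_j,C\}\cup R_j(S)\cup\mathcal D(S)&&S\text{ an output}
\end{aligned}
$$

Each $\bowtie$-concept in $\mathsf{Sub}$ is the right-hand side of exactly one CI. The left-hand side of that CI is a name, which we call its *trigger*. Extend each of the sets above by $\top$, by the conjunctions in $\mathsf{Sub}$ whose conjuncts it contains, and by the $\bowtie$-concepts for which it contains the trigger or an operand. We keep the same notation for the extended sets.

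Condition (T2) holds by construction, and (T3) is vacuous. For (T1), the CIs with a $\bowtie$-concept on the right hold by construction. The CIs $X\sqcap Y\sqsubseteq O$ hold in $\beta(S,j)$ and $\gamma(S,j)$ by (D1), and all other sets contain $O$. No set contains both $O$ and $B$. The remaining CIs can be read off from the definitions. The centre contains $O$ but not $C$.

It remains to check (T4) for $J=N\bowtie N'\in t$. If $t$ contains an operand, say $N$, then $\mathrm{side}_t(N,N')\subseteq t$ and we are done. Otherwise $t$ contains the trigger, and it suffices to prove the following.

(‡) If $t$ contains the trigger of $J=N\bowtie N'$, then the family has members $t_1\supseteq\mathrm{ret}_t(N,N')$ and $t_2\supseteq\mathrm{ret}_t(N',N)$ with $t_1\cap t_2\subseteq t$.

If $t$ contains $Q_{q,j}$, then it contains $O^*$, and its names from register $j$ form a set $R_j(S)$ with $(q,S)$ reachable. We use this $S$ in the second and third rows of the table. In the last row, $t=\beta(S,j)$.

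| Axiom | Trigger | $t_1$ | $t_2$ | Common names |
|---|---|---|---|---|
| (2) | $O$ | $\mathrm{start}(1)$ | $\mathrm{start}(2)$ | $O^*$ |
| (3) | $Q_{q,j}$ | $\mathrm{step}(e,S,j,j+1)$ | $\mathrm{step}(e,S,j,j+2)$ | $O^*\cup R_j(S)$ |
| (5) | $Q_{q_f,j}$ | $\beta(S,j)$ | $\gamma(S,j)$ | $R_j(S)\cup\mathcal D(S)$ |
| (7) | $B_j$ | $\gamma(S,j)$ | $\mathrm{centre}$ | $\mathcal D(S)$ |

In each row, $t_1$ and $t_2$ contain the retained concepts. Their common names lie in $t$, and hence so do their common conjunctions. We finally check their common $\bowtie$-concepts.

In the first two rows, each $\bowtie$-concept of $t_i$ is of one of four kinds: it is $J$, it is $Q_{q_0,1}\bowtie Q_{q_0,2}$, it has $O$ as an operand, or it is triggered by the unique $Q$-name in $t_i$. Concepts of the first three kinds lie in $t$, since $O\in t$. No concept is of the fourth kind for both $t_1$ and $t_2$, since their $Q$-names differ.

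In the last two rows, the only $\bowtie$-concepts of $\gamma(S,j)$ are $B_j\bowtie C_j$ and $C_j\bowtie O$. One of them is $J$. The other has an operand in $t$, namely $O$ in the third row and $B_j$ in the fourth. This proves (‡). ∎

## Proof of Theorem 3

The size and width are as in Scheme B.

**Lower bound.** Consider a countermodel in which $O$ and $C$ are closed, and let $p\in O'\setminus C$. Define $P_S$ and $B_S$ as in the proof of Proposition 1. That proof shows that the $P_S$ are separated petals around $O$. Started from $O'$, it also shows that $p\in\mathrm{conv}(B_S\cup(C\cap P_S))$ for all $S\in\mathcal S$. Neither step uses (7).

We have $p\in O$. Let $H=p+L(O,p)$. Since $C$ is closed and convex, there is an affine function $f$ with $f(p)>0$ and $f\le0$ on $C$. For each flat $S$, write $p$ as a convex combination, with positive weights, of points of $B_S\cup(C\cap P_S)$. By (F3), this gives a point $b_S\in B\cap P_S\cap H$ with $f(b_S)>0$.

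The hull of these points is compact and lies in $B\setminus C$, so it misses the closed set $O$. For small $\eta>0$, the hull of the points $(1-\eta)b_S+\eta p$ still misses $O$. These points lie in $\mathrm{int}_H(P_S\cap H)$, because $p$ does. Lemma 1 gives $m\ge|\mathcal S|=\binom{w}{\lfloor w/2\rfloor}$.

**A countermodel of polytopes.** Take the sets of names from the proof of Lemma 5, add $O'$ to the centre, and extend them as before, now with respect to $\mathcal T'$. The trigger of $Q_{q_0,1}\bowtie Q_{q_0,2}$ is now $O'$, and the concepts $C_j\bowtie O$ no longer occur.

Conditions (T1), (T2) and (‡) still hold. The only new point is in the second row of the table, where $t$ need not contain $Q_{q_0,1}\bowtie Q_{q_0,2}$. No step set contains this concept either, since no transition of Scheme B enters $q_0$.

Build a tree whose root has the centre as its type. For each node $v$ and each $\bowtie$-concept whose trigger lies in its type $t(v)$, add a pair of *sibling* children $v',v''$ with the types given by the table. The tree is finite, because the automaton is acyclic. Add one isolated node $\omega$ of type $\mathsf{Sub}$. Our space is the real vector space with the nodes as a basis, modulo the vectors $v'+v''-2v$.

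Call a probability distribution on the nodes *reduced* if its support contains no sibling pair. We follow the contraction argument of Wehrung and Semenova (2004) to show that each point in the hull of the nodes is represented by exactly one reduced distribution.

For existence, start from any representing distribution and process the sibling pairs from the deepest to the shallowest. At each pair, subtract the smaller of the two weights from both siblings, and add twice that amount to the parent. This preserves the point and ends with a reduced distribution. Since $t(v')\cap t(v'')\subseteq t(v)$, a concept shared by all types in the support remains shared.

For uniqueness, two reduced distributions for the same point differ by a linear combination of the vectors $v'+v''-2v$. Suppose that some coefficient is nonzero, and take a deepest pair with a nonzero coefficient $c$. The two distributions then differ by $c$ at both $v'$ and $v''$. Both have minimum $0$ on this pair, so $c=0$, a contradiction.

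For $N\in\mathsf{Nat}$, let $K_N$ be the hull of the nodes whose types contain $N$. By the above, $p\in K_N$ iff $N$ belongs to all types in the support of the reduced distribution of $p$. Hence $K_{N\sqcap N'}=K_N\cap K_{N'}$. By (T2), $K_{N\bowtie N'}$ contains $\mathrm{conv}(K_N\cup K_{N'})$.

Conversely, every node $v$ with $N\bowtie N'\in t(v)$ can be written as $\lambda_vv_1+(1-\lambda_v)v_2$, where $v_1,v_2$ are nodes with

$$\mathrm{ret}_{t(v)}(N,N')\subseteq t(v_1)\qquad\text{and}\qquad\mathrm{ret}_{t(v)}(N',N)\subseteq t(v_2).$$

If $t(v)$ contains an operand, use $v$ itself with weight $1$ on that side and $\omega$ on the other. Otherwise, use the children of $v$ with weight $1/2$ each.

Now let $p=\sum_v\alpha_vv\in K_{N\bowtie N'}$ be given by its reduced distribution, and put $\lambda=\sum_v\alpha_v\lambda_v$. Define

$$p_1=\frac1\lambda\sum_v\alpha_v\lambda_vv_1,\qquad p_2=\frac1{1-\lambda}\sum_v\alpha_v(1-\lambda_v)v_2,$$

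taking $\omega$ instead if the denominator is zero. Then $p=\lambda p_1+(1-\lambda)p_2$, with $p_1\in K_N$ and $p_2\in K_{N'}$. Moreover, if $X\in U(N,N')$ and $p\in K_X$, then $p_1\in K_X$, and symmetrically for $p_2$.

Interpret each name $A$ as the polytope $K_A$. By induction, each $N\in\mathsf{Nat}$ denotes $K_N$, so the CIs hold by (T1). The pairs $(p_1,p_2)$ define maps $\kappa$ that satisfy the non-interference assertions. The remaining maps $\kappa$ exist because all regions contain $\omega$. Finally, the root lies in $K_{O'}$ but not in $K_C$. ∎
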